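# When Constant Ramp Metering Is Optimal from Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coogan and Arcak gave a linear program for constant ramp metering rates that maximize equilibrium throughput in acyclic traffic networks with proportional priority, first-in-first-out junctions and positive split ratios. Among acyclic graphs without parallel links, we determine exactly those on which these rates deliver the optimal long-run throughput from every initial state, for all onramp locations and network parameters. They are the graphs in which no undirected cycle remains once the sources and sinks are deleted. On such graphs, no time-varying strategy admits more than $o(T)$ additional vehicles by time $T$, and the difference is bounded if the demand functions are piecewise linear. On every other graph, there are onramps and parameters for which the rates deliver an arbitrarily small fraction of the optimum from an open set of initial states.

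## 1 Introduction

Ramp meters are needed most when a road network is already congested, but their rates are often computed from a steady state in which traffic flows freely. For a network version of the Cell Transmission Model [2], Coogan and Arcak [1, Theorem 1] showed that a linear program gives constant rates inducing an equilibrium of maximum throughput. They obtain convergence from initial densities below the free-flow equilibrium. This leaves open what the rates achieve after the network has been congested.

We settle this question at the level of the network graph. Call a junction *interior* if ordinary links both enter and leave it. For acyclic graphs without parallel links and with positive split ratios, we prove that the rates of the linear program are optimal from every initial state, for all onramps and parameters, if and only if no undirected cycle consists entirely of interior junctions. Here optimality refers to long-run throughput and is measured against all time-varying strategies. When there is no such cycle we also bound the cumulative loss, by a constant in the piecewise linear case. When there is one, suitable onramps and parameters make the throughput an arbitrarily small fraction of the optimum.

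Most earlier convergence results rest on monotonicity. Freeways are treated in [3] and networks of merges in [1]. A cone order for diverging trees is found in [6], and regions of attraction under metering are estimated in [7]. Coogan and Arcak [4] prove global convergence on polytrees using mixed monotonicity, in a model where the split ratios depend only on the receiving link (see also [5, Example 2]).

The closest recent work is reported by Senge [8, Section 10.40.1] and concerns strictly feasible inputs. There, a separable Lyapunov function gives global stability on polytrees and on some networks with parallel paths, and a five-link acyclic network is shown not to return to free flow. Oscillations in diverge-merge networks were studied earlier by Jin [9] in a kinematic wave model.

Our result goes further in both directions. The positive part allows links loaded exactly to capacity, as they are whenever road capacity limits the linear program. It also allows split ratios that depend on the incoming link, and it is quantitative. The negative part applies to every graph outside the positive class and shows an almost total loss of throughput. We do not study convergence when the metered inflows exceed capacity.

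A different line of work uses richer controls, such as stabilizing state feedback [10] or finite-horizon control of the merges [11]. Two of our tools come from queueing theory. Bursts that alternate with starvation drive the unstable networks of Kumar and Seidman [12] and of Rybko and Stolyar [13], and we use this mechanism together with a fluid-limit argument. Our junction estimate starts from a maximum over competing queues, as in the analysis of longest-queue-first scheduling [14].

Section 2 recalls the model. Section 3 treats graphs with an interior cycle, and Section 4 treats graphs without one. Section 5 combines the two cases into the main theorem on ramp metering. The construction for Section 3 is in the appendix.

## 2 Model of Metered Traffic

### 2.1 Network structure

Let $\mathcal G=(\mathcal V,\mathcal O)$ be a finite directed graph of *junctions* and *ordinary links*, with no isolated junction. Link $l$ runs from $\tau(l)$ to $\sigma(l)$. A *sink* is a junction with no outgoing link.

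**Assumption 1.** $\mathcal G$ has no directed cycle, and no two ordinary links have the same tail and the same head.

Vehicles enter through a finite set $\mathcal R$ of *onramps*. Onramp $l$ feeds a junction $\sigma(l)$ that is not a sink, and several onramps may feed one junction. Put $\mathcal L=\mathcal O\cup\mathcal R$. Let $\mathcal L_v^{\rm in}$ and $\mathcal L_v^{\rm out}$ be the links entering and leaving $v$. We require $\mathcal L_v^{\rm in}\neq\emptyset$ for all $v$.

**Definition 1.** A junction is *interior* if it is the head of an ordinary link and the tail of another. An *interior cycle* is a cycle of the undirected graph underlying $\mathcal G$ whose junctions are all interior.

### 2.2 Supply and demand

Link $l$ has density $\rho_l$, which lies in $[0,\rho_l^{\rm jam}]$ for $l\in\mathcal O$ and in $[0,\infty)$ for $l\in\mathcal R$.

**Assumption 2.** Each link has a nonnegative, nondecreasing, Lipschitz *demand* $D_l(\rho_l)$ that vanishes exactly at $0$. Each ordinary link has a nonnegative, nonincreasing, Lipschitz *supply* $S_l(\rho_l)$ that vanishes exactly at $\rho_l^{\rm jam}$. For each onramp, $\bar D_l=\sup D_l$ is finite and $\bar D_l-D_l(\rho_l)\le \mu_l/(1+\rho_l)$ for some constant $\mu_l$.

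The smooth, strictly monotone functions of [1, Assumption 2] satisfy these conditions. For $l\in\mathcal O$, choose $\rho_l^{\rm crit}$ at which $D_l$ and $S_l$ agree. Their common value $C_l=\max_\rho\min\{D_l(\rho),S_l(\rho)\}$ is the *capacity* of $l$.

**Definition 2.** The demand functions are *regular* if the domain of each is a finite union of closed intervals, on each of which the function is either constant or has slope bounded below by a positive number.

Piecewise linear demands with finitely many pieces are regular.

### 2.3 Dynamics

A fraction $\beta_{lk}$ of the outflow of link $l$ enters link $k$, and any remainder leaves the network.

**Assumption 3.** $\beta_{lk}>0$ if $\sigma(l)=\tau(k)$, and $\beta_{lk}=0$ otherwise. Moreover, $\sum_k\beta_{lk}\le1$.

Onramp $l$ receives a constant input flow $d_l\ge0$. By *data* on $\mathcal G$ we mean a choice of onramps, input flows, supply and demand functions and split ratios satisfying the conditions above.

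A *metering strategy* $m$ assigns a measurable function $m_l(t)\ge0$ to each onramp. This includes the signals generated by feedback laws. Put $\hat D_l=\min\{D_l,m_l\}$ on onramps and $\hat D_l=D_l$ on ordinary links. The proportional priority, first-in-first-out rule of [1] is

$$
\alpha^v=\max\Big\{\alpha\in[0,1]:\ \alpha\sum_{j\in\mathcal L_v^{\rm in}}\beta_{jk}\hat D_j\le S_k\ \text{ for all }k\in\mathcal L_v^{\rm out}\Big\},\tag{1}
$$

$$
f_l^{\rm out}=\alpha^{\sigma(l)}\hat D_l,\qquad f_k^{\rm in}=\sum_l\beta_{lk}f_l^{\rm out}.\tag{2}
$$

The densities obey $\dot\rho_l=f_l^{\rm in}-f_l^{\rm out}$ on ordinary links and $\dot\rho_l=d_l-f_l^{\rm out}$ on onramps. By Assumption 3 the flows are Lipschitz functions of the demands and supplies, so solutions exist and are unique. The number of vehicles admitted by time $T$ is

$$
H_m(T)=\int_0^T\sum_{l\in\mathcal R}f_l^{\rm out}\,dt .
$$

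### 2.4 The linear program

Write (2) as $f^{\rm in}_{\mathcal O}=Af^{\rm out}_{\mathcal O}+Bf^{\rm out}_{\mathcal R}$, where $A$ is nilpotent by acyclicity. With $\bar s_l=\min\{d_l,\bar D_l\}$, the program of [1] is

$$
J^\star=\max\Big\{\sum_{l\in\mathcal R}s_l:\ 0\le s\le\bar s,\ \ (I-A)^{-1}Bs\le C\Big\}.\tag{3}
$$

For a maximizer $s^\star$, put $f^\star_{\mathcal R}=s^\star$ and $f^\star_{\mathcal O}=(I-A)^{-1}Bs^\star$. Theorem 1 of [1] states that each constant strategy with

$$
m_l=s_l^\star\ \text{ if }s_l^\star<d_l,\qquad m_l\ge s_l^\star\ \text{ if }s_l^\star=d_l\tag{4}
$$

has $f^\star$ as an equilibrium flow, and that $J^\star$ is the largest equilibrium throughput. We study the following stronger property.

**Definition 3.** A strategy $m$ is *globally optimal* if $H_m(T)/T\to J^\star$ from every initial state.

Proposition 3 below confirms that no strategy has a larger long-run throughput.

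## 3 Interior Cycles and Loss of Throughput

**Proposition 1.** *Suppose $\mathcal G$ has an interior cycle, and let $\eta>0$. There are data on $\mathcal G$ for which (3) has the unique maximizer $s^\star=\bar D$, with $0<s_l^\star<d_l$ for every onramp, and*

$$
\limsup_{T\to\infty}H_{s^\star}(T)/T\le\eta J^\star
$$

*on a nonempty open set of initial states. The supply and demand functions can be chosen to satisfy [1, Assumption 2], or to be piecewise linear.*

The proof is in the appendix. Informally, vehicles accumulate in front of a diverge on the cycle while that diverge is restricted. When it opens they leave in a burst, which takes priority at the next merge and blocks the other branch entering that merge. The blocked branch restricts the next diverge along the cycle, and the process repeats. The meters do not smooth these bursts because they form on ordinary links.

## 4 Convergence of Flows under Constant Metering

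In this section $m=s^\star$. The letter $K$ denotes constants that depend on the data and on $s^\star$, but not on the initial state or on $T\ge1$. Integrals without limits are over $[0,T]$, and relations involving time derivatives hold almost everywhere. We repeatedly use the fact that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

### 4.1 Normalized flows

Call link $l$ *live* if $f_l^\star>0$ and *dead* otherwise. By Assumption 3, every link leaving the head of a live link is live. Dead onramps are closed, and dead ordinary links receive flow only from dead links. Hence the total outflow of a dead link over all time is at most $K$. In the rest of this section, all indices range over live links and over junctions that a live link enters.

Define

$$
x_l=\frac{\rho_l}{f_l^\star},\qquad u_l=U_l(x_l)=\frac{\hat D_l(\rho_l)}{f_l^\star},\qquad q_l=\frac{f_l^{\rm out}}{f_l^\star}=\alpha^{\sigma(l)}u_l .
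$$

Each $U_l$ is bounded, nondecreasing and Lipschitz, and $u_l\le1$ on onramps. For an ordinary link $k$, let $y_k=f_k^{\rm in}/f_k^\star$. Then $\dot x_k=y_k-q_k$ and

$$
y_k=\sum_{l\in\mathcal L^{\rm in}_{\tau(k)}}\omega_{lk}q_l+r_k,\qquad \omega_{lk}=\frac{\beta_{lk}f_l^\star}{f_k^\star}>0,\qquad\sum_l\omega_{lk}=1.\tag{5}
$$

The term $r_k\ge0$ is the contribution of dead links, so $\int r_k\le K$.

We measure the *excess inflow* and the *supply shortage* of an ordinary link by

$$
E_k=(y_k-1)^+,\qquad Z_k=\big(1-S_k(\rho_k)/f_k^\star\big)^+ .
$$

Let $\bar x_k$ be the largest value of $x_k$ at which $S_k\ge f_k^\star$, and put $\pi_k=U_k(\bar x_k)$. Since $f_k^\star\le C_k$, this value exists and $\pi_k\ge1$. Monotonicity gives

$$
u_k>\pi_k\ \Longrightarrow\ x_k>\bar x_k\ \Longleftrightarrow\ Z_k>0\ \Longrightarrow\ \big(u_k\ge\pi_k\ \text{ and }\ y_k\le1-Z_k\big).\tag{6}
$$

For a junction $v$, put

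$$
M_v=\max_{l\in\mathcal L_v^{\rm in}}u_l,\qquad g_v=\alpha^vM_v,\qquad G_v=(g_v-1)^+,\qquad \zeta_v=\sum_{k\in\mathcal L_v^{\rm out}}(Z_k+r_k).
$$

Thus $g_v$ is the largest normalized flow entering $v$.

### 4.2 Estimates at one junction

**Lemma 1.** *Let $l\in\mathcal L_v^{\rm in}$.*

*(a) If $M_v\ge1$, then $1-g_v\le\zeta_v$.*

*(b) If $\alpha^v<1$ or $u_l\ge1$, then $1-q_l\le K(\zeta_v+G_v)$.*

*Proof.* Both claims are immediate if $\alpha^v=1$. Otherwise $f_k^{\rm in}=S_k$ for some outgoing link $k$. Then $y_k\ge1-Z_k$, and (5) gives $\sum_j\omega_{jk}(1-q_j)\le\zeta_v$. Part (a) follows from $q_j\le g_v$. For (b), bound each term with $j\ne l$ from below by $-\omega_{jk}G_v$ and divide by $\omega_{lk}$. ∎

The next lemma is the main estimate. It bounds the excess flow through a junction while $M_v>h$, without reference to the inflow of links with $\pi_l\le h$.

**Lemma 2.** *Fix a junction $v$ and a level $h\ge1$. Put*

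$$
X_v(h)=\int G_v\mathbf 1\{M_v>h\},\qquad \psi=\zeta_v+\sum_{l\in\mathcal L_v^{\rm in}\cap\mathcal O,\ \pi_l>h}E_l,\qquad\Psi=1+\int\psi .
$$

*Then $X_v(h)\le K\sqrt{T\Psi}$. If the demands are regular, then $X_v(h)\le K\Psi$.*

*Proof.* We drop the index $v$. An incoming link with $u_l>h$ is ordinary. For such a link, either $\pi_l>h$, or $y_l\le1$ by (6). Write $\dot x_l=(y_l-1)+(1-g)+(g-q_l)$. Lemma 1(a) then gives

$$
\dot x_l\le\psi-G+(M-u_l)\qquad\text{whenever }u_l>h.\tag{7}
$$

Let $\tilde M=\max\{M,h\}$. At almost every time with $M>h$, we have $\dot{\tilde M}=\dot u_l$ for each link attaining the maximum. For that link $\dot x_l\le\psi$ by (7), so $\dot{\tilde M}\le K\psi$. At almost every other time $\dot{\tilde M}=0$. Since $\tilde M$ is bounded,

$$
\int|\dot{\tilde M}|\le K\Psi.\tag{8}
$$

*(General demands.)* Fix $\delta>0$, let $\chi(z)=\min\{1,(1+z/\delta)^+\}$, and define

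$$
W=\sum_{l\in\mathcal L_v^{\rm in}\cap\mathcal O}\ \int_0^{x_l}\mathbf 1\{U_l(\xi)>h\}\,\chi\big(U_l(\xi)-\tilde M\big)\,d\xi .
$$

Then $0\le W\le K$. Each integrand has at most one discontinuity in $\xi$, at a fixed point, and is $1/\delta$-Lipschitz in $\tilde M$. Hence

$$
\dot W\le\sum_l\mathbf 1\{u_l>h\}\,\chi(u_l-\tilde M)\,\dot x_l+\frac K\delta|\dot{\tilde M}| ,
$$

with $K$ independent of $\delta$.

The sum vanishes when $M\le h$. When $M>h$, its coefficients lie in $[0,1]$, a link with a nonzero coefficient has $M-u_l<\delta$, and a maximizing link has coefficient $1$. By (7), the sum is then at most $K(\psi+\delta)-G$. Integrating and using (8),

$$
X_v(h)\le K(\Psi+\delta T+\Psi/\delta).
$$

Take $\delta=\sqrt{\Psi/T}$. Since $\psi$ is bounded, $\Psi\le KT$, and the first claim follows.

*(Regular demands.)* Let $\Pi$ be the finite set of values above $h$ that the functions $U_l$, $l\in\mathcal L_v^{\rm in}$, take on intervals where they are constant. If $M>h$ and $M\notin\Pi$, then a maximizing link satisfies $|\dot x_l|\le K|\dot{\tilde M}|$, and (7) gives $G\le\psi+K|\dot{\tilde M}|$. By (8), these times contribute at most $K\Psi$ to $X_v(h)$.

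For $p\in\Pi$, put

$$
W_p=\sum_{l\in\mathcal L_v^{\rm in}}\int_0^{x_l}\mathbf 1\{U_l(\xi)\ge p\}\,d\xi,\qquad\text{so that}\qquad \dot W_p=\sum_{l:\,u_l\ge p}\dot x_l .
$$

This derivative is zero when $M<p$. It is at most $K\psi-G$ when $M=p$, by (7). When $M>p$, each term is at most $\psi+1-q_l$, so $\dot W_p\le K(\psi+G)$ by Lemma 1(b). Since $W_p(T)\ge0$ and $W_p(0)\le K$,

$$
\int G\,\mathbf 1\{M=p\}\le K\Psi+K\int G\,\mathbf 1\{M>p\}.
$$

Applying this to the elements of $\Pi$ in decreasing order proves the second claim. ∎

**Lemma 3.** *Let $k$ be an ordinary link.*

*(a) $\int E_k\le K+X_{\tau(k)}(1)$. If $\tau(k)$ is not interior, then $E_k=0$.*

*(b) $\int Z_k\le K\big(1+\int\zeta_{\sigma(k)}+X_{\sigma(k)}(\pi_k)\big)$. If $\sigma(k)$ is not interior, then $\int Z_k\le K$.*

*Proof.* (a) By (5), $E_k\le G_{\tau(k)}+r_k$. Since $G_v>0$ forces $M_v>1$, we have $\int G_v=X_v(1)$. If $\tau(k)$ is not interior, only onramps enter it, and so $y_k\le1$.

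(b) Put $v=\sigma(k)$. By (6),

$$
\frac d{dt}(x_k-\bar x_k)^+\le-Z_k+\mathbf 1\{x_k>\bar x_k\}(1-q_k).
$$

Suppose $x_k>\bar x_k$, so that $u_k\ge\pi_k\ge1$. If $M_v>\pi_k$, then $1-q_k\le K(\zeta_v+G_v)$ by Lemma 1(b). Otherwise $u_k=M_v$, and $1-q_k\le\zeta_v$ by Lemma 1(a). Integration gives the first bound. If $v$ is not interior, it is a sink, so $q_k=u_k\ge1$ whenever $x_k>\bar x_k$. This gives the second bound. ∎

### 4.3 Networks without interior cycles

Lemmas 2 and 3 bound the integral of each $E_k$ and $Z_k$ in terms of the integrals of other such functions. We record which ones occur.

- If $\tau(k)$ is interior, $E_k$ *depends on* $E_l$ for the ordinary links $l$ entering $\tau(k)$, and on $Z_j$ for the links $j$ leaving $\tau(k)$.
- If $\sigma(k)$ is interior, $Z_k$ *depends on* $E_l$ for the ordinary links $l$ entering $\sigma(k)$ with $\pi_l>\pi_k$, and on $Z_j$ for the links $j$ leaving $\sigma(k)$.

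There are no other dependences.

**Lemma 4.** *If $\mathcal G$ has no interior cycle, the functions $E_k$ and $Z_k$ can be listed so that each depends only on earlier ones.*

*Proof.* Associate $E_k$ with a forward traversal of link $k$, and $Z_k$ with a backward traversal. If one function depends on another, its traversal starts where the traversal of the other ends, and this junction is interior. A circular chain of dependences would therefore give a closed walk in the forest spanned by the interior junctions. Such a walk traverses every link that it uses in both directions.

Let $v$ be the last junction of the walk in a topological order of $\mathcal G$, so that no link used by the walk has tail $v$. Among the used links with head $v$, choose $k$ with the largest $\pi_k$. The chain contains $Z_k$. It therefore also contains some $Z_j$ with $\tau(j)=v$, or some $E_l$ with $\sigma(l)=v$ and $\pi_l>\pi_k$. Both are impossible. ∎

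**Proposition 2.** *Suppose $\mathcal G$ has no interior cycle, and let $\theta=2^{-2|\mathcal O|-1}$. Under $m=s^\star$, from every initial state, every link $l\in\mathcal L$ (live or dead) satisfies*

$$
\int_0^T|f_l^{\rm out}-f_l^\star|\,dt\le KT^{1-\theta}.\tag{9}
$$

*If the demands are regular, the right side can be replaced by $K$. In that case the densities of the ordinary links converge and $f^{\rm out}(t)\to f^\star$.*

*Proof.* Dead links were treated in Section 4.1. By Lemmas 2 and 3 and induction, the integral of the $j$th function in the list of Lemma 4 is at most $KT^{1-2^{-j}}$, and at most $K$ in the regular case. The list has at most $2|\mathcal O|$ entries.

Call a nonnegative function *small* if its integral is at most $KT^{1-\theta}$, or at most $K$ in the regular case. Every $\zeta_v$ is small. One more application of Lemma 2, with $h=1$, shows that every $G_v$ is small. We must show that every $|q_l-1|$ is small.

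Let $l$ be an onramp and $v=\sigma(l)$. Lemma 1(b) gives

$$
|q_l-1|\le K(\zeta_v+G_v)+(1-u_l)^+ .
$$

Since $d_l\ge s_l^\star$, we have $\dot x_l\ge1-u_l\ge 0$. Hence $I(t)=\int_0^t(1-u_l)$ is at most $x_l(t)$. Assumption 2 now yields $\dot I\le K/(1+I)$, so $I(T)\le K\sqrt T$. In the regular case $D_l$ is eventually constant, so $U_l$ first reaches $1$ at a finite point $x^0$, and

$$
\int(1-u_l)^+\le\int\mathbf 1\{x_l<x^0\}\,\dot x_l\le x^0 .
$$

In both cases $|q_l-1|$ is small.

Now take the ordinary links $k$ in topological order. By (5) and induction, $|y_k-1|$ is small. Moreover,

$$
|q_k-1|=2(q_k-1)^++(1-q_k)\le2G_{\sigma(k)}+|y_k-1|+\dot x_k .
$$

As $x_k$ is bounded, $|q_k-1|$ is small. This proves (9) and its regular version.

In the regular case $\dot\rho_k$ is therefore absolutely integrable for every ordinary link, so $\rho_k$ converges. The onramp densities are monotone, so the metered demands converge as well. The flows then converge by continuity, and (9) identifies their limit. ∎

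## 5 Globally Optimal Ramp Metering

We first check, by a standard averaging and duality argument, that time-varying strategies cannot exceed the value of the linear program.

**Proposition 3.** *For any data there is a constant $K$ such that, for every strategy $m$, every initial state and every $T$,*

$$
H_m(T)\le J^\star T+K\Big(1+\sum_{l\in\mathcal R}\rho_l(0)\Big).
$$

*Proof.* On an ordinary link, $f_l^{\rm in}\le C_l$ if $\rho_l>\rho_l^{\rm crit}$, and $f_l^{\rm out}\le C_l$ otherwise. Hence $\frac d{dt}(\rho_l-\rho_l^{\rm crit})^+\le C_l-f_l^{\rm out}$, and so $\int_0^Tf_l^{\rm out}\le C_lT+\rho_l^{\rm jam}$.

Put $P=(I-A)^{-1}B$ and $z=\int_0^Tf_{\mathcal R}^{\rm out}\ge0$. Conservation of vehicles gives

$$
Pz=\int_0^Tf_{\mathcal O}^{\rm out}+(I-A)^{-1}\big(\rho_{\mathcal O}(T)-\rho_{\mathcal O}(0)\big)\le TC+K\mathbf 1,\qquad z\le T\bar s+\rho_{\mathcal R}(0).
$$

By duality in (3), there are $\lambda,\nu\ge0$ with $P^\top\lambda+\nu\ge\mathbf 1$ and $\lambda^\top C+\nu^\top\bar s=J^\star$. The claim follows from $H_m(T)=\mathbf 1^\top z\le\lambda^\top Pz+\nu^\top z$. ∎

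**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1. The strategy $m=s^\star$ is globally optimal for all data on $\mathcal G$ if and only if $\mathcal G$ has no interior cycle. More precisely:*

*(a) Suppose $\mathcal G$ has no interior cycle, and let $\theta=2^{-2|\mathcal O|-1}$. For any data and any maximizer $s^\star$ of (3), there is a constant $K$ such that*

$$
|H_{s^\star}(T)-J^\star T|\le KT^{1-\theta},\qquad H_m(T)-H_{s^\star}(T)\le K\Big(T^{1-\theta}+\sum_{l\in\mathcal R}\rho_l(0)\Big)
$$

*for every initial state, every strategy $m$ and every $T\ge1$. If the demands are regular, $T^{1-\theta}$ can be replaced by $1$, and the flows under $s^\star$ converge to $f^\star$.*

*(b) Suppose $\mathcal G$ has an interior cycle, and let $\eta\in(0,1)$. There are data for which (3) and (4) determine a unique strategy, and this strategy satisfies $\limsup H_{s^\star}(T)/T\le\eta J^\star$ on a nonempty open set of initial states. For these data no constant strategy is globally optimal, although from each initial state some time-varying strategy attains the long-run throughput $J^\star>0$.*

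*Proof.* Part (a) follows from Propositions 2 and 3.

For (b), take the data of Proposition 1, which gives the first assertion. Since $s^\star=\bar D$, a constant strategy $m\ge s^\star$ produces the same dynamics as $s^\star$. Any other constant strategy has throughput at most $\sum_l\min\{m_l,\bar D_l\}<J^\star$. So no constant strategy is globally optimal.

To attain $J^\star$, begin by closing all onramps. If they stay closed, all flows are integrable by acyclicity, so the ordinary densities converge to a state in which all flows vanish. That state is empty, since otherwise a nonempty link farthest downstream would have positive outflow.

Choose $\rho_l^{\rm e}\in(0,\rho_l^{\rm crit}]$ with $D_l(\rho_l^{\rm e})=f_l^\star>0$. After a finite time, $\rho_l\le\rho_l^{\rm e}$ for all $l\in\mathcal O$, and we then switch to $s^\star$. In this box the total demand for each link $k$ is at most $f_k^\star\le S_k$. Hence all $\alpha^v$ equal $1$ and the box is invariant, as in [1, Proposition 4]. The onramp queues grow without bound, so their outflows tend to $s^\star$. ∎

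Condition (4) also permits rates above $s^\star$. An onramp with such a rate can itself release a burst, so the sources of $\mathcal G$ can no longer be ignored.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

*(i) Every undirected cycle of $\mathcal G$ passes through a sink.*

*(ii) For all data with regular demands, every constant strategy satisfying (4) has $\sup_T|H_m(T)-J^\star T|<\infty$ from every initial state.*

*Proof.* Assume (i), and allow the constants of Section 4 to depend on $m$ and on the initial state. An onramp with $m_l>s_l^\star$ has $d_l=s_l^\star$. If it is dead, its total outflow is at most $\rho_l(0)$. If it is live, then $\dot x_l=1-q_l$, so it satisfies (7) with $y_l=1$. The proof of (8) and the regular case of Lemma 2 use no upper bound on $x_l$ except at time zero. They therefore remain valid.

Lemma 3 also remains valid, except for the second sentence of part (a). Accordingly, we define the dependences at all junctions other than sinks. These junctions span a forest by (i), so Lemma 4 holds. The regular case of Proposition 2 then gives the bounded integrals. Its onramp estimate needs only $\dot x_l\ge1-u_l$, which still holds. This proves (ii).

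The converse is proved at the end of the appendix. ∎

In particular, (ii) holds on every polytree, for arbitrary positive split ratios.

**Example 1.** Let $\mathcal G$ have the links $v_1\to v_2$, $v_2\to v_3$, $v_1\to v_3$ and $v_3\to v_4$. This graph is not a polytree, but its only interior junctions are $v_2$ and $v_3$. Hence $s^\star$ is globally optimal for all data. By Corollary 1, the bounded-loss guarantee can fail if the rates are raised as (4) allows. If one approach link $v_0\to v_1$ is added, the triangle becomes an interior cycle, and there are data for which no constant strategy is globally optimal.

## 6 Conclusions

For acyclic graphs without parallel links, the absence of an interior cycle is exactly what makes the metering rates of [1] optimal from every initial state for all data. The necessity statement chooses the onramps and parameters, so a particular network with an interior cycle may still recover from congestion. Two questions remain: whether the loss can be unbounded for nonregular demands when there is no interior cycle, and what happens in multigraphs whose only interior cycles are pairs of parallel links.

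## Appendix: Proof of Proposition 1

We first find a robust periodic solution of a switched system. We then realize that system as a limit of traffic networks on $\mathcal G$. The notation here is independent of Section 4.

### A.1 A switched system

Let $\Theta(z)$ be $\{0\}$ for $z<0$, $[0,1]$ for $z=0$, and $\{1\}$ for $z>0$. Fix integers $n\ge1$ and $N\ge2$. Put $\gamma_1=1/(48N)$ and $\gamma_i=1/4$ for $2\le i\le n$, and read indices modulo $n$. Consider nonnegative Lipschitz functions satisfying, almost everywhere,

$$
\begin{aligned}
\dot p_i&=1-y_i, & y_i&\in\alpha_i\big(2\Theta(p_i)+6\Theta(p_i-2N)\big),\\
\dot a_i&\in z_i-(1+\gamma_i)\Theta(a_i), & \alpha_i&\in1-\tfrac34\Theta(b_i-N),\\
\dot b_i&\in\alpha_i-N\,\Theta(b_i)\,\Theta(\tfrac1{16}-a_{i-1}).
\end{aligned}\tag{10}
$$

If $n\ge2$, we set $z_i=y_i$. If $n=1$, the system has one more nonnegative variable $e$, with

$$
\dot e=y_1-z_1,\qquad z_1\in(\tfrac{17}{16}+\gamma_1)\Theta(e).\tag{11}
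$$

Distances between states are measured in the maximum norm.

**Lemma 5.** *Given $n$ and $\varphi>0$, there exist $N$, $T_0>2$, $\delta\in(0,\frac1{16})$ and a state $\xi$, with all $a_i=0$ and all coordinates at most $2N$, such that the following holds. Every solution on $[0,T_0+1]$ that starts within $\delta$ of $\xi$ equals $\xi$ at some time $T'\in[T_0-1,T_0+1]$, and the set $\{t\le T':a_1(t)\le\frac1{16}\}$ has measure less than $\varphi T'$.*

*Proof.* Let $\xi_i$ be the state with $p_i=2N$, $b_i=N$ and all other coordinates zero.

*(A periodic solution for $n\ge2$.)* Start from $\xi_i$ and write $\gamma=\gamma_i$. The variable $b_i$ falls to zero at rate $N-1$, and $p_i$ falls to zero at rate $1$. Both then stay at zero. Thus $y_i=2$ until time $2N$, and $y_i=1$ afterwards. Consequently $a_i=(1-\gamma)t$ until time $2N$, and $a_i=(2N-\gamma t)^+$ afterwards. It exceeds $\frac1{16}$ exactly between the times

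$$
t_1=\frac1{16(1-\gamma)}\le\frac1{12}\qquad\text{and}\qquad t_2=\frac{2N-1/16}{\gamma}.
$$

The variable $b_{i+1}$ leaves zero at time $t_1$ and rises at rate $1$ to $N$. It continues at rate $\frac14$ until $t_2$. It then falls at rate $N-\frac14$ and returns to $N$ at

$$
t_3=t_2+\frac{t_2-t_1-N}{4N-1}.
$$

The variable $p_{i+1}$ leaves zero at time $t_1+N$ and rises at rate $\frac12$. It reaches $2N$ at time $t_1+5N<t_2$ and stays there, with $y_{i+1}=1$. All other variables remain zero.

Since $\gamma\le\frac14$, we have $N/\gamma\le t_2-t_1-N\le2N/\gamma$, and therefore $1/(4\gamma)<t_3-t_2<1/\gamma$. The variable $a_i$ vanishes at time $t_2+1/(16\gamma)<t_3-\frac14$. Hence the state at $t_3$ is $\xi_{i+1}$.

Joining these $n$ stages gives a periodic solution. In each period, $a_1>\frac1{16}$ for a time greater than $90N^2$. The rest of the period is shorter than $1+48N+(n-1)(8N+4)$.

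*(A periodic solution for $n=1$.)* Drop the indices and start from $\xi_1$. On $[0,N]$,

$$
p=2N-t,\qquad e=(\tfrac{15}{16}-\gamma)t,\qquad a=\tfrac{t}{16}.
$$

Meanwhile $b=N-(N-1)t$ on $[0,1]$, and $b=t$ on $[1,N]$.

After time $N$ we have $\alpha=\frac14$ and $y=\frac12$, until $p$ reaches $2N$ at time $3N$. From then on $p=2N$ and $y=1$. Starting at time $N$, the variable $e$ falls to zero while $a$ keeps rising, and then $a$ falls to zero. Throughout this phase $e+a=\frac32N-(\frac12+\gamma)t$. Thus $a$ vanishes before time $3N$, and it falls through $\frac1{16}$ at

$$
t_2=\frac{3N-1/8}{1+2\gamma}\in\big(3N-\tfrac14,\,3N\big).
$$

The variable $b$ rises at rate $\frac14$ on $[N,t_2]$ and then falls at rate $N-\frac14$. It returns to $N$ at $t_3=t_2+(t_2-N)/(4N-1)$, and $\frac12<t_3-t_2<1$. Hence $t_3>3N+\frac14$, and the state at $t_3$ is $\xi_1$. The time spent with $a\le\frac1{16}$ in this period is less than $2$.

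In both cases, choose $N$ so large that $a_1\le\frac1{16}$ for less than a fraction $\varphi/2$ of the period $T_0$. During the last $\frac14$ time unit before the solution reaches $\xi_1$, only $b_1$ moves. Let $\xi$ be the state $\frac18$ time unit before $\xi_1$. It has $p_1=2N$, $N<b_1<2N$, and all other coordinates zero.

*(Uniqueness along the periodic solution.)* On the periodic solution, the $2n$ equalities $b_i=N$ and $a_i=\frac1{16}$ hold only at isolated times, and they never all hold at once. Suppose another solution agrees with it at some time. On a short interval after that time, at least one of the switches $\Theta(b_i-N)$ and $\Theta(\frac1{16}-a_i)$ is the same constant for both solutions. We propagate this agreement around the loop.

If $\alpha_i$ agrees almost everywhere, the two functions $p_i$ solve the same scalar inclusion, whose right side is nonincreasing in $p_i$. Their squared difference cannot increase, so $p_i$ and $y_i$ agree. The same argument applies to $e$ when it is present, and then to $a_i$. Hence $\Theta(\frac1{16}-a_i)$ is single valued and agrees almost everywhere.

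If this last switch agrees almost everywhere, the two functions $b_{i+1}$ solve the same scalar inclusion with nonincreasing right side. So they agree, and $\alpha_{i+1}$ agrees almost everywhere.

Going once around the loop shows that the solutions agree on the short interval. By continuation they agree at all later times.

*(Solutions starting near $\xi$.)* Velocities are bounded. Thus, for small $\delta$, a solution starting within $\delta$ of $\xi$ satisfies the following inequalities for a time that does not depend on $\delta$:

$$
a_i<\tfrac1{16}\ \text{ for all } i,\qquad p_1>0,\quad b_1>N,\qquad p_i<2N,\quad b_i<N\ \text{ for }i\ne1 .
$$

During this time $b_1$ falls at rate $N-\frac14$, and $p_1$ approaches $2N$ at rate at least $\frac12$ and stays there. For $i\neq1$, the variables $p_i$ and $b_i$ fall to zero at rate at least $1$ and stay there. Once this has happened, all $y_i$ equal $1$. Then $e$, if present, falls to zero at rate greater than $\frac1{16}$. After that each $a_i$ falls to zero at rate $\gamma_i$.

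The solution therefore joins the periodic one within time $O(\delta)$, with a phase shift of $O(\delta)$. By uniqueness it follows the periodic solution from then on. Taking $\delta$ small proves the lemma. ∎

### A.2 Construction of the data

Choose a shortest interior cycle. By Assumption 1 it has at least three links, and by minimality no other link joins two of its junctions. Since $\mathcal G$ is acyclic, the cycle consists of $2n$ directed paths for some $n\ge1$: a path $P_i$ from $w_i$ to $v_i$ and a path $Q_i$ from $w_i$ to $v_{i-1}$, for each $i$ modulo $n$. If $n=1$, label the two paths so that $P_1$ has at least two links.

We name the following links, and use the same letters for their densities.

- $p_i$ is an ordinary link entering $w_i$, and $c_i$ is a link leaving $v_i$. These exist because the junctions are interior. Their other endpoints are off the cycle.
- $a_i$ is the last link of $P_i$, and $b_i$ is the first link of $Q_i$.
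- If $n=1$, then $e$ is the first link of $P_1$.

The remaining links of the cycle are *connectors*, numbered $j=1,2,\dots$ along each path. All other ordinary links are *spare*.

Apply Lemma 5 with $\varphi=\eta/2$, and put

$$
\Lambda=\frac{2(2n+|\mathcal V|)}{\eta},\qquad L=N+10+2|\mathcal O|,\qquad R=2N+2+(L+1)(T_0+1).
$$

These numbers stay fixed while a further parameter $\varepsilon>0$ tends to zero.

**Onramps.** For each $i$, place an onramp with $\bar D_l=1$ at $\tau(p_i)$ and another at $w_i$. Place a further onramp with $\bar D_l=1$ at every junction that no ordinary link enters. Finally, place one with $\bar D_l=\Lambda$ at $v_1$. On every onramp let $d_l=2\bar D_l$, and let $D_l(\rho)=\bar D_l\rho/(1+\rho)$. For the piecewise linear version use $D_l(\rho)=\bar D_l\min\{\rho,1\}$.

**Split ratios.** For each $i$, define two *routes*. The first consists of the onramp placed for $p_i$, followed by $p_i$, $P_i$ and $c_i$. The second consists of the onramp placed at $w_i$, followed by $Q_i$. No link lies on two routes. Put $\beta_{lk}=1-|\mathcal O|\varepsilon$ if $k$ directly follows $l$ on a route. Put $\beta_{lk}=\varepsilon$ for every other pair with $\sigma(l)=\tau(k)$. Assumption 3 holds for small $\varepsilon$.

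**Supply and demand.** For a connector, the table applies on $[0,2\varepsilon]$ for the supply and on $[0,3\varepsilon]$ for the demand, and the jam density is $3\varepsilon$. For other ordinary links, the table applies on $[0,R]$ and the jam density is $R+1$.

| Link | Demand at $\rho>0$ | Supply |
|---|---|---|
| $p_i$ | $2$ below $2N$; $8$ above | $L$ |
| $e$ | $\frac{17}{16}+\gamma_1$ | $L$ |
| $a_i$ | $1+\gamma_i$ below $\frac1{16}$; $\varepsilon^{-1/2}$ above | $L$ |
| $b_i$ | $N$ | $2$ below $N$; $\frac14$ above |
| $c_i$ | $2\rho$ | $1+\gamma_i$ |
| connector $j$ | $N+8+2j$ | $L$ |
| spare | $\rho$ | $L$ |

The two linear demands are used exactly. Each other entry is replaced by a monotone function that is within $\varepsilon$ of it, except at distance less than $\varepsilon$ from a jump. Here the demands are regarded as jumping from $0$ at $\rho=0$. The functions are extended to the jam density so that Assumption 2 holds. They can be taken continuously differentiable and strictly monotone, or piecewise linear.

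The flow $(I-A)^{-1}B\bar D$ is $1+O(\varepsilon)$ on the links of a route and $O(\varepsilon)$ on spare links. The capacities are at least $1+\gamma_1-\varepsilon$ on route links and at least $1$ on spare links. So for small $\varepsilon$, the vector $\bar s=\bar D$ is feasible in (3) and is its unique maximizer. We use $m=s^\star=\bar D$.

Let $\mathcal K_\varepsilon$ be the set of network states in which

- the vector of the densities $p_i,a_i,b_i$, and $e$ if present, is within $\delta$ of $\xi$;
- the links $c_i$ and the spare links have density at most $1$;
- every onramp has density at least $1/\varepsilon$.

The connector densities are arbitrary. This set has nonempty interior.

### A.3 Passage to the limit

Let $\varepsilon\to0$ along a sequence, and for each $\varepsilon$ take a trajectory on $[0,T_0+1]$ starting in $\mathcal K_\varepsilon$. Inflows to ordinary links are at most $L+1$, so their densities stay below $R$. Onramp densities increase, so the onramp demands are $\bar D_l+O(\varepsilon)$.

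All flows are bounded uniformly in $\varepsilon$. For the outflow of $a_i$ this follows from the supply of $c_i$. Along a subsequence, therefore, the ordinary densities converge uniformly, and the flows and the factors $\alpha^v$ converge weak-star in $L^\infty$.

**Lemma 6.** *In any such limit:*

*(a) the densities $p_i,a_i,b_i$, and $e$ if present, solve (10)–(11);*

*(b) $\alpha^{v_1}=0$ almost everywhere on $\{a_1>\frac1{16}\}$;*

*(c) every spare link has density less than $1$ at all positive times.*

*Proof.* All demands are $O(\varepsilon^{-1/2})$ along the trajectories. Hence the total demand $\sum_j\beta_{jk}\hat D_j$ for a route link $k$ equals the demand of its predecessor up to $O(\sqrt\varepsilon)$. For a spare link it is $O(\sqrt\varepsilon)$. It follows that the links $p_i$, $e$, $a_i$ and the spare links never restrict a junction in (1). In particular, $\alpha^v=1$ at every junction off the cycle, and the inflow of $p_i$ tends to $1$.

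*(The junctions $v_i$.)* Only $c_i$ can restrict $v_i$, so

$$
\alpha^{v_i}=\min\Big\{1,\ \frac{1+\gamma_i+O(\varepsilon)}{D_{a_i}+O(\sqrt\varepsilon)}\Big\}.
$$

This tends to $1$ uniformly on compact time intervals where the limit satisfies $a_i<\frac1{16}$. It tends to $0$ uniformly on those where $a_i>\frac1{16}$. This proves (b). The limiting outflow of $a_i$ is at most $1+\gamma_i$, with equality where $a_i>0$.

*(Connectors.)* Their densities tend to zero, so their limiting inflows and outflows coincide.

Suppose that, on some time interval, the factor at the head of connector $j$ tends uniformly to $1$. The inflow of this connector is at most $N+8+2(j-1)+o(1)$. Its outflow is $N+8+2j+o(1)$ whenever its density is at least $\varepsilon$. Its density therefore falls to at most $\varepsilon$ within time $2\varepsilon$ and remains there. From then on the connector does not restrict its tail.

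At an inner junction of $P_i$ or $Q_i$, all outgoing links not on the path are spare. We may therefore repeat this argument upstream along the path. The inner junctions of $P_i$ have factor $1$, and $P_i$ does not restrict $w_i$, after an initial time $O(\varepsilon)$. The inner junctions of $Q_i$ have factor $1$ on each compact interval where $a_{i-1}<\frac1{16}$, apart from its first $O(\varepsilon)$ time units.

It follows that the limiting outflow of $e$ satisfies (11). Likewise, the limiting outflow of $b_i$ lies in $N\Theta(b_i)$ where $a_{i-1}<\frac1{16}$. Where $a_{i-1}>\frac1{16}$, the outflow of the last link of $Q_i$ tends to zero, and so the limiting outflow of $b_i$ is zero. At all times that outflow lies in $[0,N]$.

*(The junctions $w_i$.)* After time $O(\varepsilon)$, only $b_i$ can restrict $w_i$, and the total demand for $b_i$ tends to $1$. Thus $\alpha^{w_i}=\min\{1,S_{b_i}\}+o(1)$. Its limit $\alpha_i$ satisfies the inclusion in (10) and is the limiting inflow of $b_i$.

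The outflow of $p_i$ is $\alpha^{w_i}D_{p_i}$. In a neighborhood of any time $t$, the demand $D_{p_i}$ lies within $o(1)$ of the interval $2\Theta(p_i(t))+6\Theta(p_i(t)-2N)$, evaluated on the limit. The resulting linear inequalities between the outflow and $\alpha^{w_i}$ pass to the weak-star limit. They give the inclusion for $y_i$, and (a) follows.

Finally, all $a_i$ are below $\frac1{16}$ on an initial interval, and there every limiting factor is at least $\frac14$. In the limit a spare link obeys $\dot\rho_l=-\alpha^{\sigma(l)}\rho_l$ with $\rho_l(0)\le1$. This proves (c). ∎

### A.4 Completion of the proofs

*Proof of Proposition 1.* We claim that, for all sufficiently small $\varepsilon$, every trajectory starting in $\mathcal K_\varepsilon$ is again in $\mathcal K_\varepsilon$ at some time $T'\in[T_0-1,T_0+1]$ for which

$$
\int_0^{T'}\alpha^{v_1}\,dt\le\varphi T'.\tag{12}
$$

If not, choose violating trajectories along a sequence $\varepsilon\to0$ and pass to a limit as in Section A.3. By Lemma 6(a), Lemma 5 applies to the limit and gives a time $T'$.

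For small $\varepsilon$ in the subsequence, the densities $p_i,a_i,b_i,e$ are within $\delta$ of $\xi$ at time $T'$. The spare densities are below $1$ by Lemma 6(c). The density of $c_i$ stays at most $1$, because its inflow is less than $2$ and its outflow is $2c_i$. The onramp densities have increased. So the state is in $\mathcal K_\varepsilon$. Inequality (12) follows from Lemma 6(b) and the strict bound in Lemma 5. This contradiction proves the claim.

Fix such an $\varepsilon$. The dynamics are autonomous, so the claim can be applied repeatedly. The upper long-run average of $\alpha^{v_1}$ is then at most $\varphi=\eta/2$ from every state in $\mathcal K_\varepsilon$. There are at most $2n+|\mathcal V|$ onramps other than the one with $\bar D_l=\Lambda$, and each has outflow at most $1$. Hence

$$
\limsup_{T\to\infty}\frac{H_{s^\star}(T)}T\le2n+|\mathcal V|+\frac{\eta\Lambda}2=\eta\Lambda\le\eta J^\star .\qquad∎
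$$

*Proof of the converse in Corollary 1.* Suppose (i) fails, and take a shortest undirected cycle that avoids the sinks. The construction above used the fact that $w_i$ is interior only to obtain the link $p_i$.

Now let $p_i$ instead be an onramp at $w_i$, which begins the first route. Give it input flow $1$, metering rate $9$, and the demand from the table, extended as a constant beyond $R$. Use piecewise linear functions throughout. The maximizer of (3) is again $\bar s$, and $s^\star_{p_i}=d_{p_i}=1$, so this strategy satisfies (4).

In the definition of $\mathcal K_\varepsilon$, impose the lower bound $1/\varepsilon$ only on the other onramps. The density $p_i$ obeys $\dot p_i=1-\alpha^{w_i}D_{p_i}$. Lemma 6 and the preceding proof therefore apply unchanged, and with $\eta=\frac12$ they show that (ii) fails. ∎
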